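\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
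\newcommand{\Llo}{\underline{L}}
\newcommand{\Lhi}{\overline{L}}
\newcommand{\tlo}{\underline{\theta}}
\newcommand{\thi}{\overline{\theta}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dH}{\operatorname{dist}_{\mathrm H}}
\DeclareMathOperator*{\avg}{avg}

\title{\Large\textbf{Estimating Orbit Spillover Bounds under Ignorable Non-Response:\\ Sharp Model-Free Rates, Convexity Asymmetry,\\ and the Limits of Pooling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only part of a village answers an aggregated relational data (ARD) survey, a spillover slope is confined to an orbit of values generated by relabeling non-respondents. \citet{tseng2026a} estimates bounds on this orbit by fitting a logistic link model, with an error guarantee whose leading term is $d^{-1/2}$ at average degree $d\gg\log r$ on a roster of size $r$. We determine how far this can be improved. We assume that participation is ignorable within trait groups, links among respondents are observed, link probabilities are $O(d/r)$ with $1\le d\le\sqrt r$, residualized exposure is non-degenerate, and outcomes are independent of realized links given latent traits and treatments.

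For an \emph{arbitrary} link kernel, the minimax error for the pair of orbit endpoints has order $1/d+(d\log r)^{-1/2}$. The margins that decide the sign of the slope have minimax error of order $(d\log r)^{-1/2}$ when $d\ge\log r$, and $\log(\eu\log r/d)/\log r$ otherwise. Both lower bounds hold in the logistic model, even when the whole network is observed.

At bounded degree the two endpoints behave differently. Both are consistently estimable when the orbit straddles zero. When the sign is identified, the endpoint farther from zero is consistently estimable and the nearer one is not. Finally, pooling polynomially many villages cannot lower the order of the error for the sign margins, or for the endpoints when $d\ge\log r$.
\end{abstract}

\section{Introduction}

An ARD survey records how many contacts each respondent has in each trait group \citep{breza2020}. It does not record which non-respondents those contacts are. \citet{tseng2026a} shows that this matters for spillover regressions: moving the treatment labels among the non-respondents of a group changes the projection slope without changing the law of the network data. The resulting values form the \emph{orbit set}. Given the link probabilities up to such a relabeling (a \emph{column-profile oracle}), that paper tests the sign of the orbit by sorting and bounds its range by convex relaxation.

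To dispense with the oracle, it fits a logistic model with one activity and one community sign per node. It then transfers the respondents' fitted traits to the non-respondents. Its Theorem~4.3 gives convergence to a population envelope at rate $d^{-1/2}+r^{-1/2}$, plus a spread term, provided $d\gg\log r$. Its Section~7.2 asks for pooled bounds that average first-stage errors over villages. Two questions arise: (i) is the link model needed? (ii) how much better can any procedure do, in one village or in many?

The link model is not needed. If participation is ignorable, the columns of the observed respondent block are noisy draws from the same population as the missing columns, and they are already aligned across rows. The noise causes two separate difficulties. Sorting is not a smooth operation, which costs $(d\log r)^{-1/2}$ once $d\ge\log r$. Structure too weak to be detected in the graph can also enlarge the regression denominator, which costs $1/d$. At bounded degree the second cost is permanent, but it is confined to the endpoint that requires non-convex optimization.

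\subsection{Position Relative to Three Literatures}

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Inference from ARD.} \citet{breza2023} estimate network statistics under parametric link models. \citet{davison2026} and \citet{tseng2026b} study recovery of communities and link probabilities when every node reports. The only earlier guarantee we know for estimating the orbit set is the one in \citet{tseng2026a}.

\item \textbf{Non-smooth functionals.} Our first lower bound uses the moment-matching method of \citet{lepski1999} and \citet{cai2011}. Our estimator follows their idea of estimating a smooth approximation with little bias. For a population of $N$ coins tossed $t$ times each, \citet{tian2017} and \citet{vinayak2019} find Wasserstein rates $1/t$ and $(t\log N)^{-1/2}$. Those results concern one scalar parameter per unit. Here each unit carries a link profile of unbounded dimension, and the target is a ratio optimized over all relabelings.

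\item \textbf{Sparse graphs.} The scale $d^{-1/2}$ is familiar from cut-norm estimation \citep{guedon2016,klopp2019}, and our column-sampling step is related to that of \citet{rudelson2007}. Our second lower bound adapts the second-moment argument of \citet{mossel2015} for undetectable communities. \citet{abbe2023} estimate the part of a bounded-degree graphon that lies above the Kesten--Stigum threshold. Our bounded-degree consistency result needs no spectral condition. It combines subgraph moments \citep{bickel2011} with an idea from combinatorics: linear programs are invariant under colour refinement \citep{grohe2014}, which is determined by tree counts \citep{dell2018}.
\end{enumerate}

\subsection{Main Contributions}

The upper bounds hold under Assumptions~\ref{a:kernel}--\ref{a:nondeg}, summarized in the abstract, for every $1\le d\le\sqrt r$.

\begin{enumerate}[leftmargin=1.5em]
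\item \textbf{Estimation without a link model (Section~\ref{sec:upper}).} Using raw adjacency columns in place of the oracle already gives error $O_p(d^{-1/2})$. Deconvolution improves this to $O_p(1/d+(d\log r)^{-1/2})$ for the endpoints, a gain of $\sqrt{\log r}$ when $d\ge\log r$. It also makes the sign margins consistently estimable at every degree $d\ge1$. The margin estimator runs in polynomial time; we make no such claim for the endpoint estimator.

\item \textbf{Consistency on the convex side (Section~\ref{sec:convex}).} The smallest interval containing both the orbit and zero is consistently estimable, even at bounded degree.

\item \textbf{Matching lower bounds (Section~\ref{sec:lower}).} The rates for the margins and for the pair of endpoints are optimal. Assuming the logistic model and observing a full network census do not improve their order. In particular, the endpoint nearest zero cannot be consistently estimated at bounded degree.

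\item \textbf{A limit on pooling (Section~\ref{sec:lower}).} With $G$ independent villages and $\log G\le r^{1/5}$, the moment-matching lower bound persists with $\log r$ replaced by $\log(rG)$. Thus first-stage errors cannot be averaged away at any polynomial rate in $G$ over this range.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:setup} gives the model and a small example. Sections~\ref{sec:upper}--\ref{sec:lower} prove the theorems from lemmas whose full proofs are in Appendices~\ref{app:upper}--\ref{app:lower}. Section~\ref{sec:discussion} lists what remains open.

\section{Setup, Scope, and a Three-Level Example}
\label{sec:setup}

\subsection{Observation Model}

The roster $[r]$ is divided into $n$ respondents $\Rs$ and non-respondents $\Ns$, and into trait groups $G_1,\dots,G_K$. Write $G_k^{\mathrm r}=G_k\cap\Rs$ and $G_k^{\mathrm n}=G_k\cap\Ns$. These sets are non-random. The undirected graph $A$ has link probabilities $p_{ij}$, with $p_{ii}=0$.

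The analyst sees the sets, the block $A_{\Rs,\Rs}$, the ARD counts, treatments $z\in\{0,1\}^r$, outcomes $y\in\R^{\Rs}$, and a matrix $Z$ of controls whose columns include $\mathbf 1$ and $z_{\Rs}$. A \emph{census} also reveals all of $A$. We fix a constant $B\ge100$ and a degree scale $d\in[1,\sqrt r]$, both known. For vectors indexed by a set $S$, inner products and norms are normalized: $\ip{u}{u'}=|S|^{-1}\sum_{i\in S}u_iu_i'$.

\begin{assumption}[Ignorable Participation and an Arbitrary Kernel]
\label{a:kernel}
Every cell $G_k^{\mathrm r}$, $G_k^{\mathrm n}$ has at least $r/B$ members. Latent traits $\xi_j$ are independent, with the same unknown law $F_k$ for all $j\in G_k$. For $i\ne j$, $p_{ij}=\psi(\xi_i,\xi_j)\le Bd/r$, where $\psi$ is an unknown symmetric measurable function.
\end{assumption}

\begin{assumption}[Treatments and Outcomes]
\label{a:outcome}
The matrix $Z$ has at most $B$ columns and entries in $[-1,1]$. Treatments, controls and a mean vector $m\in[-B,B]^{\Rs}$ may depend on $\xi$ arbitrarily. Let $\Fs=\sigma(\xi,z,Z,m)$.
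\begin{enumerate}[label=(\alph*),nosep]
\item Given $\Fs$, edges are independent $\operatorname{Bernoulli}(p_{ij})$, $\E[y\mid\Fs]=m$, and $\operatorname{Cov}(y\mid\Fs)\preceq B^2\,\mathrm{Id}$.
\item Given $\Fs$, $y$ is independent of $A$.
\end{enumerate}
\end{assumption}

Treatment may depend on $\xi$ differently among respondents and non-respondents. Assumption~\ref{a:kernel} therefore describes the non-respondents' link profiles without revealing which of them are treated. Part~(b) of Assumption~\ref{a:outcome} allows any dependence on expected exposure, but excludes dependence on realized links.

\subsection{Targets and Rates}

Let $w_j=(r/d)(p_{ij})_{i\in\Rs}$ be the normalized profile of node $j$; its entries lie in $[0,B]$. Let $\bar z_k$ be the treated share of $G_k^{\mathrm n}$. Define
\[
\Ps=\Big\{x\in[0,1]^{\Ns}:\avg_{j\in G_k^{\mathrm n}}x_j=\bar z_k\text{ for all }k\Big\},\qquad \Os=\Ps\cap\{0,1\}^{\Ns}.
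\]
So $\Os$ is the orbit of $z_\Ns$ under within-cell permutations. Let $M$ project onto the orthogonal complement of the columns of $Z$, and put
\[
E(x)=E_0+\frac1r\sum_{j\in\Ns}x_jw_j,\quad E_0=\frac1r\sum_{j\in\Rs}z_jw_j,\quad
L(x)=\ip{m}{ME(x)},\quad \theta(x)=\frac{L(x)}{\|ME(x)\|^2}.
\]
Set $\theta(x)=0$ if the denominator vanishes. The vector $E(x)$ is expected exposure divided by $d$, so $\theta(\Os)$ is $d$ times the orbit set of \citet{tseng2026a}.

The \emph{endpoints} $\tlo,\thi$ are the minimum and maximum of $\theta$ over $\Os$. The \emph{sign margins} $\Llo,\Lhi$ are those of $L$. The orbit has a single strict sign exactly when $\Llo>0$ or $\Lhi<0$.

\begin{assumption}[Non-Degeneracy]
\label{a:nondeg}
With probability at least $1-1/r$, $\lambda_{\min}(Z^\top Z/n)\ge1/B$ and $\min_{x\in\Ps}\|ME(x)\|\ge1/B$.
\end{assumption}

Let $\Ms$ be the class of models satisfying Assumptions~\ref{a:kernel}--\ref{a:nondeg}. Unless stated otherwise, constants $C,c$ depend only on $B$. All $O_p$ and $o_p$ statements are uniform over $\Ms$ and $d\in[1,\sqrt r]$, and ``with high probability'' means with probability tending to one in the same uniform sense. The two rates are
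\begin{equation}
\label{eq:rates}
\epsilon(d,N)=\begin{cases}\dfrac{\log(\eu\log N/d)}{\log N},&d\le\log N,\\[8pt](d\log N)^{-1/2},&d>\log N,\end{cases}
\qquad\qquad
\delta(d,r)=\frac1d+\frac1{\sqrt{d\log r}}.
\end{equation}
We abbreviate $\epsilon=\epsilon(d,r)$ and $\delta=\delta(d,r)$. For large $r$ we have $r^{-1/4}(\log r)^{-1/2}\le\epsilon\le\delta$. Also $\delta\le2\epsilon$ if $d\ge\log r$, and $\delta\le2/d$ otherwise.

All lower bounds use the following \emph{logistic models}. There is one trait group, $n=\lfloor r/2\rfloor$, and $Z=(\mathbf 1,z_\Rs)$. Activities $a_j\in[1,3]$ are i.i.d., signs $\zeta_j$ are uniform and independent of the activities, and
\begin{equation}
\label{eq:logistic}
\frac{p_{ij}}{1-p_{ij}}=\frac dr\,a_ia_j(1+\gamma\zeta_i\zeta_j),\qquad 0\le\gamma\le\tfrac12 .
\end{equation}
This is the model of \citet{tseng2026a} with $\alpha_j=\log a_j$ and homophily $\tau=\operatorname{artanh}\gamma$. We call a logistic model \emph{linear} if the $z_j$ are fair coins independent of the traits and $y_i=d^{-1}\sum_jp_{ij}z_j$ plus independent $N(0,1)$ noise. Such a model satisfies that paper's causal Assumption~1.

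\subsection{A Three-Level Example}

\begin{example}[A Hidden Community Moves the Endpoint Nearest Zero]
\label{ex:toy}
Take a linear logistic model with $a_j$ uniform on $\{1,2,3\}$. Extend $x$ by $x_j=z_j$ on $\Rs$ and put
\begin{equation}
\label{eq:S}
S_0(x)=\frac1r\sum_{j\in[r]}x_ja_j,\qquad S_1(x)=\frac1r\sum_{j\in[r]}x_ja_j\zeta_j .
\end{equation}
Lemma~\ref{lem:designs} shows that, up to vanishing errors,
\[
L=\tfrac23S_0,\qquad \theta=\frac{S_0}{S_0^2+7\gamma^2S_1^2},\qquad \tfrac56\le S_0\le\tfrac76 .
\]
The margins $5/9$ and $7/9$ do not depend on $\gamma$. Neither does $\thi=6/5$, which is attained with $S_1=0$. When $\gamma=0$, $\tlo=6/7$.

Now treat the non-respondents with $a_j=3$ and those with $(a_j,\zeta_j)=(2,+1)$. Then $S_0=7/6$ and $S_1=1/6$, so $\tlo\le6/(7+\gamma^2)$. At bounded degree, homophily $\gamma=c/\sqrt d$ cannot be reliably detected. It nevertheless lowers $\tlo$ by order $1/d$.
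\end{example}

\section{Model-Free Estimation of Margins and Endpoints}
\label{sec:upper}

\subsection{Respondent Columns Replace the Oracle}

Assign each respondent independently and uniformly to one of three folds $I,J_1,J_2$, and write $J^k=J\cap G_k$. With high probability every fold has at least $r/(4B)$ members in every group. We work on this event.

Fold $I$ supplies rows. In this section and the next, profiles are restricted to $I$ and regarded as elements of $\R^I$. For $j\in J_1\cup J_2$ we observe $\hat w_j=(r/d)(A_{ij})_{i\in I}$, whose conditional mean is $w_j$. Let $M_I$ be the analogue of $M$ on these rows, let $\tilde y=M_Iy_I$, and define
\[
\Ks=\{E(x)|_I:x\in\Ps\},\qquad \vartheta(u)=\frac{\ip{\tilde y}{u}}{\max\{\|M_Iu\|^2,(2B)^{-2}\}} .
\]
The set $\Ks$ is convex and lies in the ball of radius $B$. The function $\vartheta$ is Lipschitz with constant $C\|\tilde y\|$.

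\begin{lemma}[Reduction to One Fold of Rows]
\label{lem:rows}
The margins $\Llo,\Lhi$ are within $O_p(r^{-1/2})$ of the minimum and maximum of $\ip{\tilde y}{u}$ over $\Ks$. The endpoints $\tlo,\thi$ are within $O_p(r^{-1/2})$ of those of $\vartheta$. Moreover $\|\tilde y\|=O_p(1)$. With high probability, $\lambda_{\min}(Z_I^\top Z_I/|I|)\ge1/(2B)$ and $\min_{u\in\Ks}\|M_Iu\|\ge3/(4B)$.
\end{lemma}

Let $\lambda_k=|G_k^{\mathrm n}|/r$. For $J\in\{J_1,J_2\}$, define a copy of $\Ks$ that uses only the columns in $J$:
\begin{equation}
\label{eq:KJ}
\Ks_J=\Big\{\frac3r\sum_{j\in J}z_jw_j+\sum_k\lambda_k\avg_{j\in J^k}x_jw_j\;:\;x\in[0,1]^J,\ \avg_{j\in J^k}x_j=\bar z_k\text{ for all }k\Big\}.
\end{equation}
Its elements can be written $T_J(\kappa+\kappa'x)$. Here $T_Jf=\avg_{j\in J}f_jw_j$, the product $\kappa'x$ is coordinatewise, and $\kappa,\kappa'$ are observed vectors with entries in $[0,4B]$. Let $\widehat\Ks_J$ be the observable set obtained by replacing $w_j$ with $\hat w_j$. Write $\dH$ for Hausdorff distance.

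\begin{lemma}[Column Transfer]
\label{lem:columns}
$\dH(\Ks,\Ks_J)=O_p(r^{-1/2})$ and $\dH(\Ks_J,\widehat\Ks_J)=O_p(d^{-1/2})$.
\end{lemma}

Neither lemma uses Assumption~\ref{a:outcome}(b). Combining them with the Lipschitz bound on $\vartheta$ gives a first improvement.

\begin{proposition}[Raw Columns Attain $d^{-1/2}$]
\label{prop:raw}
The extrema of $\ip{\tilde y}{u}$ and of $\vartheta(u)$ over $\widehat\Ks_{J_1}$ estimate the margins and the endpoints with error $O_p(d^{-1/2})$. This holds even without Assumption~\ref{a:outcome}(b).
\end{proposition}

The feasible set in \eqref{eq:KJ} is a product of permutohedra. The sorting test and certifiers of \citet{tseng2026a} can therefore be run directly on the observed columns.

\subsection{Deconvolving the Support Function}

Linear programming duality gives the usual formula for an upper-tail mean \citep{rockafellar2000}. For $\|v\|\le1$, the support function of $\Ks$ is
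\begin{equation}
\label{eq:support}
h(v):=\max_{u\in\Ks}\ip vu=\ip v{E_0}+\sum_k\lambda_k\min_{|s|\le B}\Big\{\bar z_ks+\avg_{j\in G_k^{\mathrm n}}(\ip v{w_j}-s)_+\Big\}.
\end{equation}
The same formula holds for $\Ks_J$, with $J^k$ in place of $G_k^{\mathrm n}$ and $(3/r)\sum_{j\in J}z_jw_j$ in place of $E_0$. The main task is to estimate the positive part with small bias.

Let $\Gs$ be generated by $\Fs$, the folds, $y$, and $A_{I,J_1}$. By Assumption~\ref{a:outcome}(b), the entries of $A_{I,J_2}$ remain independent $\operatorname{Bernoulli}(p_{ij})$ given $\Gs$.

\begin{lemma}[One-Column Deconvolution]
\label{lem:deconv}
For $j\in J_2$, $\|v\|\le1$ and $|s|\le B$, there is a statistic $f_j(v,s)$, computable from $\hat w_j$ in polynomial time, such that for large $r$
\[
\big|\E[f_j(v,s)\mid\Gs]-(\ip v{w_j}-s)_+\big|\le C\epsilon,\qquad \E[f_j(v,s)^2\mid\Gs]\le Cr^{1/8}.
\]
\end{lemma}

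The construction estimates $\exp(\iu t\ip v{w_j})$ by $\prod_{i\in I}(1+\iu t\,v_i\hat w_{ij}/|I|)$, a product familiar from martingale limit theory \citep{mcleish1974}. Its second moment depends on $v$ only through $\|v\|$. We may therefore use directions learned from a sparse graph, even if they are concentrated on a few rows.

\begin{lemma}[Estimating a Projection of the Exposure Set]
\label{lem:project}
Let $V\subseteq\R^I$ be an observable, $\Gs$-measurable subspace with $\dim V\le Cr^{1/4}\sqrt{\log r}$, and let $P_V$ be its orthogonal projector. There is an observable set $\widehat\Ks^V\subseteq V$ with $\dH(\widehat\Ks^V,P_V\Ks)\le C'\epsilon$ with high probability. If $\dim V\le1$, it is computable in polynomial time.
\end{lemma}

\subsection{Upper Bounds}

\begin{theorem}[Model-Free Rates]
\label{thm:upper}
Under Assumptions~\ref{a:kernel}--\ref{a:nondeg}, with $1\le d\le\sqrt r$:
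\begin{enumerate}[label=(\roman*),nosep]
\item $\Llo$ and $\Lhi$ can be estimated in polynomial time with error $O_p(\epsilon(d,r))$.
\item $\tlo$ and $\thi$ can be estimated with error $O_p(1/d+(d\log r)^{-1/2})$.
\end{enumerate}
The estimators do not use the ARD counts.
\end{theorem}

\begin{proof}
(i) Take $V=\operatorname{span}(\tilde y)$ and report the extrema of $\ip{\tilde y}{u}$ over $\widehat\Ks^V$. Since $\ip{\tilde y}{u}=\ip{\tilde y}{P_Vu}$, the claim follows from Lemmas~\ref{lem:rows} and~\ref{lem:project}.

(ii) Let $q=\lceil\sqrt{d\log r}\,\rceil$. Among subspaces of dimension at most $q$, let $V_0$ minimize $\max_{u\in\widehat\Ks_{J_1}}\operatorname{dist}(u,V_0)$.

The operator $T_{J_1}$ has Hilbert--Schmidt norm at most $B$, so its $(q+1)$-th singular value is at most $B/\sqrt q$. Hence every point of $\Ks_{J_1}$ lies within $C/\sqrt q$ of one subspace of dimension at most $q$. By the choice of $V_0$ and Lemma~\ref{lem:columns},
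\begin{equation}
\label{eq:width}
\max_{u\in\Ks}\operatorname{dist}(u,V_0)\le \frac C{\sqrt q}+2\dH(\Ks_{J_1},\widehat\Ks_{J_1})+\dH(\Ks,\Ks_{J_1})=O_p(q^{-1/2}+d^{-1/2}).
\end{equation}

Let $V$ be the span of $V_0$, $\tilde y$, and the columns of $Z_I$. It meets the conditions of Lemma~\ref{lem:project}. Because $V$ contains the outcome and the controls,
\[
\ip{\tilde y}{u}=\ip{\tilde y}{P_Vu},\qquad \|M_Iu\|^2=\|M_IP_Vu\|^2+\|u-P_Vu\|^2 .
\]
The discarded component thus enters only through its \emph{square}. By \eqref{eq:width}, uniformly over $u\in\Ks$,
\[
|\vartheta(u)-\vartheta(P_Vu)|\le C\|\tilde y\|\,\|u-P_Vu\|^2=O_p(1/q+1/d)=O_p(\delta).
\]
Report the extrema of $\vartheta$ over $\widehat\Ks^V$. Lemma~\ref{lem:project} and the Lipschitz bound add $O_p(\epsilon)$, and Lemma~\ref{lem:rows} adds $O_p(r^{-1/2})$. Both are $O_p(\delta)$.
\end{proof}

\begin{remark}[Comparison with the Fitted Logistic Model]
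Theorem~4.3 of \citet{tseng2026a} concerns an outer relaxation, whereas Theorem~\ref{thm:upper} concerns the endpoints themselves. The former also requires a spread term to vanish. That term has order $d/\sqrt r$ when fitted activities vary within cells, so our range $d\le\sqrt r$ covers that case. The former allows outcomes driven by realized exposure; here only Proposition~\ref{prop:raw} does.
\end{remark}

\section{Convexity Asymmetry at Bounded Degree}
\label{sec:convex}

For bounded $d$, Theorem~\ref{thm:upper}(ii) does not give consistency. \citet[Lemma~3.6]{tseng2026a} observes that bounding the orbit away from zero is a non-convex problem, while bounding it from the outside is convex. The convex problem turns out to be statistically easier as well.

\begin{theorem}[Consistency on the Convex Side]
\label{thm:convex}
Under Assumptions~\ref{a:kernel}--\ref{a:nondeg}, $\max(\thi,0)$ and $\min(\tlo,0)$ can be estimated with error $o_p(1)$, uniformly over $1\le d\le\sqrt r$.
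\end{theorem}

For $\beta\ge0$ define the concave maximization problem
\[
\Gamma(\beta)=\max_{u\in\Ks_{J_2}}\big\{\ip{\tilde y}{u}-\beta\|M_Iu\|^2\big\}.
\]

\begin{lemma}[Estimating a Concave Program from Forest Counts]
\label{lem:forest}
For fixed $\beta\ge0$ and $\eta>0$, there is an estimator within $\eta$ of $\Gamma(\beta)$ with probability at least $1-\eta$ for all large $r$, uniformly over $\Ms$ and $d$.
\end{lemma}

The idea is that a fixed number of gradient steps solves the program to accuracy $\eta$. After polynomial approximation, those steps involve only forest-shaped products of link probabilities. Forests can be counted accurately at any degree $d\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Replacing $y$ by $-y$ reduces the second claim to the first. Let $\bar\vartheta=\max_{\Ks_{J_2}}\vartheta$. By Lemmas~\ref{lem:rows} and~\ref{lem:columns}, $\bar\vartheta=\thi+o_p(1)$. With high probability, $|\bar\vartheta|\le B^2+1$ and $\|M_Iu\|\ge1/(2B)$ on $\Ks_{J_2}$. On this event,
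\[
\Gamma(\beta)\ge\frac{\bar\vartheta-\beta}{4B^2}\quad\text{if }\beta\le\bar\vartheta,\qquad
\Gamma(\beta)\le-\frac{\beta-\bar\vartheta}{4B^2}\quad\text{if }\beta\ge\bar\vartheta .
\]
Fix $\eta>0$ and consider the multiples of $\eta$ in $[0,B^2+1]$. By Lemma~\ref{lem:forest} and a union bound, we can estimate $\Gamma$ at all these points to within $\eta/(8B^2)$, with probability at least $1-\eta$. Report the largest point with a non-negative estimate, or zero if there is none. The result is within $2\eta$ of $\max(\bar\vartheta,0)$. Finally let $\eta$ tend to zero sufficiently slowly with $r$.
\end{proof}

\section{Lower Bounds under a Full Census, and the Limits of Pooling}
\label{sec:lower}

Suppose the analyst has censuses of $G$ independent villages drawn from one model. Throughout this section,
\[
1\le d\le\sqrt r,\qquad \log G\le r^{1/5},\qquad N=rG .
\]
The \emph{pooled} targets are defined by residualizing each village on its own controls, averaging numerators and denominators over villages, and optimizing over all villages' orbits. A pooled margin is then the average of the village margins. A pooled endpoint lies between the smallest and largest corresponding village endpoints.

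We use the two-point argument in the following form. Suppose two data laws are within total variation $1/5$. Suppose also that, with high probability, the target exceeds some number by $\eta$ under one law and falls short of it by $\eta$ under the other. Then for large $r$, every estimator errs by at least $\eta$ with probability at least $1/3$ under one of the laws.

\subsection{Two Designs}

Let $U$ be symmetric on $[-1,1]$ and let $\Delta\in[0,1]$. In \eqref{eq:logistic}, let $a_j$ equal $1$, $3$, or an independent copy of $2+\Delta U$, each with probability $1/3$. Write
\[
V_a=\operatorname{Var}(a_j)\ge\tfrac23,\qquad \Omega=\E|a_j-2|=\tfrac13(2+\Delta\E|U|)\in[\tfrac23,1].
\]
We use two designs.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Design L} is the linear logistic model.
\item \textbf{Design S} has $\gamma=1/2$ and $y_i=\zeta_i$ plus independent $N(0,1)$ noise. Each non-respondent is treated with probability $1/4$. A respondent is treated with probability $p_\star\in[2/3,3/4]$ if $\zeta_i=1$, and never otherwise. These draws are independent of each other and of the activities.
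\end{itemize}
Write $\approx$ for equality up to $C\sqrt{\log N/r}$. In our range this error is $o(\epsilon(d,N))$, because $(\log N)^{3/2}r^{-1/2}\to0$ and $\log N\sqrt{d/r}\to0$. Recall $S_0,S_1$ from \eqref{eq:S}.

\begin{lemma}[Targets in the Two Designs]
\label{lem:designs}
For large $r$, both designs belong to $\Ms$. In each village, the following hold with probability at least $1-N^{-2}$, uniformly over $x\in\Ps$.
\begin{enumerate}[label=(\alph*)]
\item In Design L, $L(x)\approx V_aS_0(x)$ and $\|ME(x)\|^2\approx V_aS_0(x)^2+(V_a+4)\gamma^2S_1(x)^2$. The extrema of $S_0$ over $\Os$ are $\approx1\pm\Omega/4$.
\item In Design S, $L(x)\approx c_\star S_1(x)$ with $c_\star=1-p_\star/(2-p_\star)\ge2/5$. The extrema of $S_1$ over $\Os$ are $\approx p_\star/2\pm(2+\Omega)/8$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Indistinguishable Activity Laws]
\label{lem:match}
For large $r$ there are two activity laws of the above form, with the same $V_a$ and with $\Omega_1-\Omega_0\ge c\,\epsilon(d,N)$, that have the following property. In Design L with $\gamma=0$, and in Design S with any common $p_\star$, the two laws of the $G$ censuses are within total variation $1/N$.
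\end{lemma}

\subsection{The Cost of Sorting}

\begin{theorem}[Lower Bounds for One or Many Villages]
\label{thm:pool}
There is an absolute constant $c>0$ such that the following hold for all large $r$, all $1\le d\le\sqrt r$, and all $G\ge1$ with $\log G\le r^{1/5}$. The targets may be those of the first village or the pooled ones.
\begin{enumerate}[label=(\roman*)]
\item \emph{Sign identification.} There are two logistic models in $\Ms$ whose census laws are within total variation $1/(rG)$. With high probability, $\Llo\ge c\,\epsilon(d,rG)$ under the first, while $\Llo\le-c\,\epsilon(d,rG)$ and $\Lhi\ge c$ under the second.
\item \emph{Estimation.} For each of $\Llo,\Lhi,\tlo,\thi$ and every estimator based on the censuses, there is a linear logistic model in $\Ms$ under which the error is at least $c\,\epsilon(d,rG)$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
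Use the laws of Lemma~\ref{lem:match}. With probability at least $1-1/N$, Lemma~\ref{lem:designs} applies to all villages at once. The approximations below therefore also hold for the pooled targets.

(i) In Design S take $p_\star=(2+\bar\Omega)/4$, where $\bar\Omega=(\Omega_0+\Omega_1)/2$. Then $\Llo\approx c_\star(\bar\Omega-\Omega)/8$. This equals $c_\star(\Omega_1-\Omega_0)/16$ under the first law and its negative under the second. Under both laws $\Lhi\approx c_\star(4+\bar\Omega+\Omega)/8>1/5$.

(ii) In Design L with $\gamma=0$,
\[
\Llo\approx V_a(1-\Omega/4),\quad \Lhi\approx V_a(1+\Omega/4),\quad \tlo\approx\frac1{1+\Omega/4},\quad \thi\approx\frac1{1-\Omega/4}.
\]
Each differs between the two laws by at least $c(\Omega_1-\Omega_0)$. Apply the two-point argument.
\end{proof}

From \eqref{eq:rates}, $\epsilon(d,N)\log N$ increases with $N$. Hence $\epsilon(d,rG)\ge\epsilon(d,r)/(1+b)$ whenever $G\le r^b$. Polynomially many villages change the lower bound by only a constant factor.

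\subsection{The Cost of Hidden Communities}

\begin{theorem}[An Error Floor for the Endpoint Nearest Zero]
\label{thm:floor}
There is an absolute constant $c>0$ such that, for all large $r$ and $1\le d\le\log r$, there are two linear logistic models in $\Ms$ with the following properties. Both have $\tlo\ge1/2$ with high probability. Every estimator of $\tlo$ from the census of one village errs by at least $c/d$ with probability at least $1/3$ under one of them.
\end{theorem}

\begin{proof}
Use Design L with $\Delta=0$, and compare $\gamma=0$ with $\gamma=c_1/\sqrt d$, where $c_1=1/100$.

\emph{Separation.} Here $V_a=\Omega=2/3$, so Lemma~\ref{lem:designs} gives the formulas in Example~\ref{ex:toy}. These imply $\tlo\ge1/2$ with high probability. The assignment in that example becomes a point of $\Os$ after changing $O(\sqrt{r\log r})$ labels. Thus $\tlo\approx6/7$ in the first model. In the second, up to an error $o(1/d)$,
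\[
\tlo\le\frac6{7+\gamma^2}\le\frac67-\frac{\gamma^2}{10}.
\]

\emph{An idealized experiment.} Reveal $(a,z)$, whose law is the same in both models. Let $q_{ij}=(d/r)a_ia_j$. Replace the link probabilities by $q_{ij}(1+\gamma\zeta_i\zeta_j)$ and the outcome means by $S_0(z)a_i$.

Each link probability changes by $O(d^2/r^2)$. The graph therefore contributes $O(d^3/r)=o(1)$ to the conditional Kullback--Leibler divergence between the actual and idealized experiments. By \eqref{eq:expand}, outcome mean $i$ changes by $\gamma S_1(z)a_i\zeta_i+O(d/r)$. Since $\E S_1(z)^2\le9/r$, the outcomes contribute at most $41\gamma^2+o(1)$ in expectation. By Pinsker's inequality, the replacement costs at most $5\gamma+o(1)$ in total variation.

\emph{Second moment.} Given $(a,z)$, the idealized outcomes have the same law in both models and are independent of the graph. Let $\sigma_i$ be independent uniform signs, representing the products of two independent copies of $\zeta_i$. The chi-square divergence of the second graph law from the first satisfies
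\[
1+\chi^2=\E_\sigma\prod_{i<j}\Big(1+\frac{\gamma^2q_{ij}}{1-q_{ij}}\sigma_i\sigma_j\Big).
\]
Every monomial in $\sigma$ has mean $0$ or $1$, so the right side is nondecreasing in each coefficient. For large $r$ the coefficients are at most $10c_1^2/r$. Hence
\[
1+\chi^2\le\E\exp\Big(\frac{5c_1^2}r\Big(\sum_i\sigma_i\Big)^2\Big)\le(1-10c_1^2)^{-1/2}.
\]
The last step is the standard bound for the square of a sub-Gaussian variable. The idealized laws are thus within total variation $0.02$, and the actual laws are within $0.07+o(1)$. The two-point argument completes the proof.
\end{proof}

Combining Theorem~\ref{thm:upper}, Theorem~\ref{thm:pool} with $G=1$, and Theorem~\ref{thm:floor} gives the minimax rates.

\begin{corollary}[Minimax Rates in One Village]
For $1\le d\le\sqrt r$, the minimax rate in probability over $\Ms$ is $\epsilon(d,r)$ for each sign margin and $1/d+(d\log r)^{-1/2}$ for the pair $(\tlo,\thi)$. The rates are unchanged if $\Ms$ is restricted to its linear logistic models, if a census is supplied, or both.
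\end{corollary}

\begin{remark}[Scope of the Lower Bounds]
These results concern the orbit, not the structural coefficient. An analyst who knows that treatment was randomized need not use the orbit at all. In Design L the outcome noise is comparable to the signal; much less noisy outcomes could reveal the activities. If instead $y=(Az)_\Rs/d$ plus independent noise of any size, the targets are unchanged and the outcomes add nothing to $(A,z)$. The estimation lower bounds therefore hold for realized exposure at every noise level.
\end{remark}

\section{Discussion and Open Boundaries}
\label{sec:discussion}

\subsection{What Can Be Estimated}

Table~\ref{tab:rates} collects the results. The fitted pooled orbits for Karnataka in \citet{tseng2026a} straddle zero, which is the favourable case at low degree. Our results are asymptotic, however, and we make no claim about accuracy in villages of that size.

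\begin{table}[ht]
\centering
\caption{Minimax error orders in one village under Assumptions~\ref{a:kernel}--\ref{a:nondeg}.}
\label{tab:rates}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Target & Bounded $d$ & $\log r\le d\le\sqrt r$\\
\midrule
Sign margins & $\log\log r/\log r$ & $(d\log r)^{-1/2}$\\
$\max(\thi,0)$ and $\min(\tlo,0)$ & $o(1)$ & $(d\log r)^{-1/2}$\\
Endpoint nearest zero, sign identified & $1/d$ (no consistency) & $(d\log r)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Remaining Questions}

\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{The convex-side rate.} For $d\ll\log r$ we prove consistency, an upper bound $O_p(1/d)$, and a lower bound of order $\epsilon(d,r)$. We do not determine the exact rate.
\item \emph{Computation.} The estimator in Theorem~\ref{thm:upper}(ii) searches over subspaces and nets. We do not know whether its rate is attainable in polynomial time.
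\item \emph{Pooling.} Theorem~\ref{thm:pool} is a lower bound only. We give no matching pooled estimator for general $G$, and we prove the $1/d$ floor only for one village.
\item \emph{Weaker assumptions.} Our upper bounds need the respondent block, ignorable participation, and a bounded normalized kernel. Those that improve on $d^{-1/2}$ also exclude outcomes driven by realized links.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:rows}}

\emph{From $\Ps$ to $\Os$.} We use dependent rounding \citep{srinivasan2001}, with norms taken on $\Rs$. If $x\in\Ps$ is not binary, some cell contains two fractional coordinates, because cell sums are integers. Move them in opposite directions by a mean-zero random amount, chosen so that one of them reaches $0$ or $1$.

The process reaches $\Os$ in at most $r$ steps. The increments of $E(x)$ are martingale differences of norm at most $B/r$. Hence some $x'\in\Os$ satisfies $\|E(x')-E(x)\|\le B/\sqrt r$. On the event in Assumption~\ref{a:nondeg}, $L$ and $\theta$ are Lipschitz functions of $E(x)$. Their extrema over $\Os$ and over $\Ps$ therefore differ by $O(r^{-1/2})$.

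\emph{From $\Rs$ to $I$.} Let $g,g'$ be any two of the vectors $w_1,\dots,w_r,m$ and the columns of $Z$. These are $\Fs$-measurable and bounded entrywise by $B$. Given $\Fs$, the quantities
\[
\frac3n\sum_{i\in I}g_ig_i'-\frac1n\sum_{i\in\Rs}g_ig_i'\qquad\text{and}\qquad\frac3n\sum_{i\in I}(y_i-m_i)g_i
\]
have second moments at most $2B^4/n$ and $9B^4/n$ respectively. Also $3|I|/n=1+O_p(r^{-1/2})$.

Now $E(x)$ is a combination of the $w_j$ with coefficients in $[0,1/r]$. Expand bilinearly and bound each term in absolute value. This shows that all the inner products
\[
\ip{E(x)}{E(x)},\quad\ip{E(x)}{Z_l},\quad\ip{Z_l}{Z_{l'}},\quad\ip m{E(x)},\quad\ip m{Z_l}
\]
change by $O_p(r^{-1/2})$, uniformly in $x$, when we restrict to $I$ and replace $m$ by $y$.

Both $L(x)$ and $\|ME(x)\|^2$ are Lipschitz functions of these inner products while the Gram matrix of $Z$ stays well conditioned. Together with Assumption~\ref{a:nondeg}, this gives the approximations and the two high-probability bounds. Finally $\E\|y\|^2\le2B^2$ and $n/|I|\le4B$, so $\|\tilde y\|=O_p(1)$. \qed

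\subsection{Proof of Lemma~\ref{lem:columns}}

We use symmetrization and the contraction principle \citep[Theorem~4.12]{ledoux1991} in the following form. Let $X_1,\dots,X_{n_0}$ be independent Euclidean vectors with $\E\|X_j\|^2\le\sigma^2$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then
\begin{equation}
\label{eq:contract}
\E\sup_{\|v\|\le1,\,|s|\le s_0}\Big|\avg_j\big[\phi(\ip v{X_j}-s)-\E\phi(\ip v{X_j}-s)\big]\Big|\le\frac{4(\sigma+s_0)}{\sqrt{n_0}} .
\end{equation}
The Hausdorff distance between compact convex sets is the largest difference between their support functions on the unit sphere. For the first claim, we therefore compare the terms in \eqref{eq:support}.

Given $\Fs$, the vector $r^{-1}\sum_{j\in\Rs}(3\cdot\mathbf 1\{j\in J\}-1)z_jw_j$ has expected squared norm at most $2B^2/r$ on $\Rs$. Restriction to $I$ multiplies the squared norm by at most $4B$. So the base terms differ by $O_p(r^{-1/2})$.

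Next condition on the folds and on $(\xi_i)_{i\in I}$. By Assumption~\ref{a:kernel}, the restricted profiles $w_j$ for $j\in J^k\cup G_k^{\mathrm n}$ are i.i.d., with norm at most $B$. Apply \eqref{eq:contract} with $\phi(t)=t_+$ to each of the two sets. Their averages of $(\ip v{w_j}-s)_+$ differ by $O_p(r^{-1/2})$, uniformly in $(v,s)$. This proves the first claim.

For the second claim, condition on $\Fs$ and the folds. The vectors $X_j=\hat w_j-w_j$, $j\in J$, are independent. Their coordinates are independent and centered, with variance at most $Br/d$. Thus $\E\|X_j\|^2\le Br/d$, and for $\|v\|\le1$ we have $\E\ip v{X_j}^2\le Br/(d|I|)\le4B^2/d$. Using \eqref{eq:contract} with $\phi(t)=|t|$ and $s_0=0$,
\[
\E\sup_{\|v\|\le1}\avg_{j\in J}|\ip v{X_j}|\le\frac{2B}{\sqrt d}+4\sqrt{\frac{Br}{d|J|}}\le\frac C{\sqrt d}.
\]
Corresponding points of $\Ks_J$ and $\widehat\Ks_J$ differ in norm by at most $8B$ times this supremum. \qed

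\subsection{Proof of Lemma~\ref{lem:deconv}}

All expectations are conditional on $\Gs$. Put $X_i=v_i\hat w_{ij}/|I|$, $\mu_i=\E X_i$, and $\mu=\sum_i\mu_i=\ip v{w_j}$. The $X_i$ are independent, and
\[
\sum_i|\mu_i|\le B,\qquad\sum_i\mu_i^2\le\frac{4B^3}r,\qquad\sum_i\E X_i^2\le\frac{4B^2}d .
\]
Let $\Phi(\omega)=\prod_{i\in I}(1+\omega X_i)$. For complex $\omega$, independence gives
\begin{equation}
\label{eq:Phi}
\E\Phi(\omega)=\prod_i(1+\omega\mu_i),\qquad\E|\Phi(\omega)|^2\le\exp\big(2B|\operatorname{Re}\omega|+4B^2|\omega|^2/d\big).
\end{equation}

\emph{Construction.} With $t_l=\pi l/(2B)$, the Fourier series of the absolute value gives
\[
u_+=\frac{u+B}2-\frac{4B}{\pi^2}\sum_{l\text{ odd}}\frac{\cos(t_lu)}{l^2}\qquad(|u|\le2B).
\]
Let $D=\lfloor c_0/\epsilon\rfloor$ for a small constant $c_0\le1/9$, and let $Q=9D$. Put $\Psi=\Phi$ if $d>\log r$. Otherwise let $\Psi$ be the Taylor polynomial of $\Phi$ of degree $Q$. Define
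\[
f_j(v,s)=\frac{\ip v{\hat w_j}-s+B}2-\frac{4B}{\pi^2}\sum_{l\le D,\ l\text{ odd}}\frac{\operatorname{Re}\big[\eu^{-\iu t_ls}\Psi(\iu t_l)\big]}{l^2}.
\]

\emph{Bias.} Dropping the frequencies $l>D$ costs at most $B/D$. For real $u$ we have $|(1+\iu u)\eu^{-\iu u}-1|\le u^2/2$. Since $D^2=o(r)$, it follows that for $0\le t\le t_D$,
\[
|\E\Phi(\iu t)-\eu^{\iu t\mu}|\le\exp\Big(\frac{t^2}2\sum_i\mu_i^2\Big)-1\le\frac{Ct^2}r .
\]
These errors contribute at most $CD/r\le C/D$ in total.

The coefficient of $\omega^k$ in $\E\Phi$ is at most $B^k/k!$ in absolute value. For $t\le t_D$ and $k>Q$, we have $(tB)^k/k!\le(\eu\pi/18)^k\le2^{-k}$. Taylor truncation therefore adds at most $C2^{-Q}$. The total bias is $O(1/D)=O(\epsilon)$.

\emph{Second moment.} The linear term has bounded second moment and $\sum l^{-2}<\infty$. So it suffices to show $\E|\Psi(\iu t)|^2\le r^{1/8}$ for $t\le t_D$.

If $d>\log r$, then \eqref{eq:Phi} bounds this by $\exp(\pi^2D^2/d)\le r^{\pi^2c_0^2}\le r^{1/8}$.

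If $d\le\log r$, apply Cauchy's formula on the circle of radius $\rho=\min(Q,\sqrt{dQ})$. By \eqref{eq:Phi} and Minkowski's inequality, the $k$-th coefficient of $\Phi$ has $L^2$ norm at most $\rho^{-k}\eu^{(B+2B^2)Q}$. Also $t\le Q$, so $t/\rho\le(1+Q/d)^{1/2}$. Summing over $k\le Q$ gives
\[
\E|\Psi(\iu t)|^2\le[C_1(1+Q/d)]^Q,
\]
with $C_1\ge1$ depending only on $B$. Here $Q\le9c_0\log r/\log(\eu\log r/d)\le\log r$, so $1+Q/d\le\eu\log r/d$. The logarithm of the bound is therefore at most $9c_0(1+\log C_1)\log r$. This is at most $\frac18\log r$ for small enough $c_0$. \qed

\subsection{Proof of Lemma~\ref{lem:project}}

Let $\mathcal V$ be a $(1/r)$-net of the unit sphere of $V$, of size at most $(3r)^{\dim V}$. Let $\mathcal S$ be a grid of mesh at most $1/r$ in $[-B,B]$, of size $O(r)$. Let $f_j^\circ$ be $f_j$ clipped to $[-r^{7/16},r^{7/16}]$. By Lemma~\ref{lem:deconv}, clipping changes its conditional mean by $O(r^{1/8-7/16})=O(r^{-5/16})$.

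Given $\Gs$, the $f_j^\circ(v,s)$ are independent over $j\in J_2$. Apply Bernstein's inequality with failure probability $2\exp(-r^{1/4}\log^2r)$, and take a union bound over $k$, $\mathcal V$ and $\mathcal S$. With high probability, all the averages $\avg_{j\in J_2^k}f_j^\circ(v,s)$ are within
\[
C\Big(\sqrt{r^{1/8}\,r^{-3/4}\log^2r}+r^{7/16}\,r^{-3/4}\log^2r\Big)=O(r^{-5/16}\log^2r)=o(\epsilon)
\]
of their conditional means.

Let $\hat E_0=(3/r)\sum_{j\in J_2}z_j\hat w_j$. Its component in any fixed unit direction has conditional variance at most $C/(rd)$. Hence $P_V\hat E_0$ is within $O_p(\sqrt{\dim V/r})=o_p(\epsilon)$ of its conditional mean. Define
\[
\hat h(v)=\ip v{\hat E_0}+\sum_k\lambda_k\min_{s\in\mathcal S}\Big\{\bar z_ks+\avg_{j\in J_2^k}f_j^\circ(v,s)\Big\}.
\]
The expression minimized in \eqref{eq:support} is $1$-Lipschitz in $s$, so the grid costs $O(1/r)$. By the bounds above and Lemmas~\ref{lem:deconv} and~\ref{lem:columns}, $\max_{\mathcal V}|\hat h-h|\le C_2\epsilon$ with high probability, for a constant $C_2$ depending only on $B$. Set
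\[
\widehat\Ks^V=\big\{u\in V:\|u\|\le B,\ \ip vu\le\hat h(v)+C_2\epsilon\text{ for all }v\in\mathcal V\big\},
\]
or $\{0\}$ if this set is empty. On the same event it contains $P_V\Ks$. On the unit sphere of $V$, its support function exceeds $h$ by at most $2C_2\epsilon+2B/r$. This proves the Hausdorff bound. If $\dim V\le1$, the net has at most two points, so the computation takes polynomial time. \qed

\section{Proof of Lemma~\ref{lem:forest}}
\label{app:convex}

Write $J=J_2$, $T=T_J$, and $u(x)=T(\kappa+\kappa'x)$. Work on the high-probability events of Lemma~\ref{lem:rows}. Constants in this proof may depend on $B,\beta,\eta$, but not on $r$, $d$ or the model. Each of Steps~1--3 can be made to cost at most $\eta/4$.

\emph{Step 1: Bounded weights and a penalty.} The entries of $u(x)$ are bounded for $x\in[0,1]^J$. Clipping the entries of $\tilde y$ at $\pm\Lambda$ therefore changes $\ip{\tilde y}{u(x)}$ by at most $C\|\tilde y\|^2/\Lambda$. Since $\|\tilde y\|=O_p(1)$, a large fixed $\Lambda$ makes this as small as we wish with probability at least $1-\eta/2$. Call the clipped vector $y^\circ$.

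Also $\|M_Iu\|^2=\|u\|^2-\sum_l\ip{o_l}u^2$, where the $o_l$ are the columns of $Z_I(Z_I^\top Z_I/|I|)^{-1/2}$. These are observed and have bounded entries. Consider
\[
g(x)=\ip{y^\circ}{u(x)}-\beta\|M_Iu(x)\|^2-\Lambda'\sum_k\Big(\avg_{j\in J^k}x_j-\bar z_k\Big)^2,\qquad x\in[0,1]^J .
\]
The first two terms are $C'$-Lipschitz in the normalized $\ell^1$ norm. Any $x$ can be made to satisfy the cell constraints at $\ell^1$ cost at most $\sum_k|\avg_{J^k}x_j-\bar z_k|$. So $\max g$ exceeds the constrained maximum by an amount between $0$ and $KC'^2/(4\Lambda')$. Fix $\Lambda'$ large.

\emph{Step 2: Finitely many gradient steps.} The function $g$ is concave. Its gradient with respect to the normalized inner product is Lipschitz, with some constant $C''$. Starting from $x=0$, iterate
\[
x\ \leftarrow\ \operatorname{clip}_{[0,1]}\big(x+\nabla g(x)/C''\big).
\]
This is projected gradient ascent on a set of diameter one. After $t$ steps the value is within $C''/(2t)$ of the maximum \citep[Theorem~3.1]{beck2009}. Fix $t$ large.

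\emph{Step 3: Polynomial approximation.} The operators $T$ and $T^*$ have norm at most $B$ in the supremum norm. Hence $x\mapsto x+\nabla g(x)/C''$ is Lipschitz in that norm, and it maps $[-1,2]^J$ into a fixed bounded cube. Replace the clipping function by a polynomial that approximates it uniformly on the corresponding interval. By induction over the $t$ steps, a sufficiently accurate fixed polynomial changes the final value of $g$ by as little as we wish. Call the resulting value $g^\dagger$.

\emph{Step 4: Forest averages.} The number $g^\dagger$ is built from bounded observed vectors and scalars by a fixed number of sums, products, averages, and applications of $T$ and $T^*$. It is therefore a linear combination, with boundedly many terms and bounded observed coefficients, of quantities
\[
t(F)=\avg_{\varphi}\ \prod_{(a,b)\in\operatorname{edges}(F)}w_{\varphi(a)\varphi(b)}\ \prod_{a\in\operatorname{vertices}(F)}\chi_a(\varphi(a)).
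\]
Here $F$ is a bipartite forest of bounded size, and $\varphi$ ranges over all maps sending its two sides to $I$ and $J$. The $\chi_a$ are bounded, observed, $\Gs$-measurable weights.

To see this, represent each coordinate of a vector by rooted forests. Applying $T$ or $T^*$ attaches a new root by one edge. A coordinatewise product identifies two roots, an average forgets the root, and multiplication by a scalar takes a disjoint union. None of these operations creates a cycle.

Restricting the average to injective $\varphi$ changes $t(F)$ by $O(1/r)$. Replacing $w$ by $\hat w$ in the injective average gives a conditionally unbiased estimator of it. Two injective copies of $F$ with no common edge are uncorrelated. Two copies with $k\ge1$ common edges have covariance $O((r/d)^k)=O(r^k)$. Their common edges form a forest, so they share at least $k+1$ vertices. Such pairs make up a fraction $O(r^{-k-1})$ of all pairs.

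The conditional variance is therefore $O(1/r)$. Thus $g^\dagger$ can be estimated with error $O_p(r^{-1/2})$, which proves the lemma. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:designs}}

By \eqref{eq:logistic}, $w_{ij}=a_ia_j(1+\gamma\zeta_i\zeta_j)+O(d/r)$ for $i\ne j$. The missing diagonal term contributes $O(1/r)$ to exposure. Hence, uniformly in $i$ and $x$,
\begin{equation}
\label{eq:expand}
E_i(x)=S_0(x)\,a_i+\gamma S_1(x)\,a_i\zeta_i+O(d/r),\qquad d/r\le r^{-1/2}.
\end{equation}
By Hoeffding's inequality, each of the finitely many bounded empirical moments used below is $\approx$ its expectation. By the Dvoretzky--Kiefer--Wolfowitz inequality, the same holds uniformly for the empirical distribution functions of $a_j$ and $a_j\zeta_j$ on $\Ns$. The total failure probability is at most $N^{-2}$.

The dual formula used in \eqref{eq:support} then shows that the extrema of $S_0$ and $S_1$ are $\approx$ their population values. Since $a$ is symmetric about $2$,
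\begin{equation}
\label{eq:half}
\text{the extrema of }\E[xa]\text{ subject to }0\le x\le1,\ \E x=\tfrac12\text{ are }1\pm\Omega/2 .
\end{equation}

(a) Respondents contribute $\approx1/2$ to $S_0$. By \eqref{eq:half}, non-respondents contribute between $\frac12(1-\Omega/2)$ and $\frac12(1+\Omega/2)$. This gives the stated extrema. At the true assignment $S_0\approx1$ and $S_1\approx0$, so $m_i\approx a_i$. Independence of $a,\zeta,z$ gives
\[
\|Ma\|^2\approx V_a,\qquad\ip{Ma}{a\zeta}\approx0,\qquad\|M(a\zeta)\|^2\approx V_a+4 .
\]
Substituting in \eqref{eq:expand} proves (a).

(b) Among respondents, $\operatorname{Corr}(z,\zeta)^2=p_\star/(2-p_\star)$, so $\|M\zeta\|^2\approx c_\star$. The activity is independent of $(z,\zeta)$ and has mean $2$. Hence $\ip{M\zeta}a\approx0$ and $\ip{M\zeta}{a\zeta}\approx2c_\star$. With $\gamma=1/2$, this gives $L(x)\approx c_\star S_1(x)$.

Respondents contribute $\approx p_\star/2$ to $S_1$. An extreme assignment treats the more active half of the non-respondents of one sign. By \eqref{eq:half}, it contributes $\approx\pm\frac14(1+\Omega/2)$.

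It remains to check membership in $\Ms$. Assumptions~\ref{a:kernel} and~\ref{a:outcome} are immediate. The respondents' treatment probability lies in $[1/3,1/2]$, so the Gram matrix of $Z$ has smallest eigenvalue above $1/100$ on the same event. In both designs, $a-2$ is approximately orthogonal to the controls and $\ip{E(x)}{a-2}\approx V_aS_0(x)$. Also $S_0(x)\ge1/3-o(1)$. Hence $\|ME(x)\|\ge\sqrt{V_a}/3-o(1)>1/100$, and Assumption~\ref{a:nondeg} holds. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

We use Lemma~1 of \citet{cai2011} together with Bernstein's theorem on polynomial approximation of $|t|$. For every large even $Q$, there are symmetric random variables $U_0,U_1$ on $[-1,1]$ with equal moments up to order $Q$ and with $\E|U_1|-\E|U_0|\ge c/Q$. The two activity laws then have the same variance, and $\Omega_1-\Omega_0\ge c\Delta/(3Q)$.

\emph{One node.} Change the activity law from the first to the second, one node at a time. At the step for node $j$, condition on all signs, all treatments, and all other activities. We need only compare the cases $a_j=2+\Delta U_0$ and $a_j=2+\Delta U_1$.

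Let $\mathsf P_u$ be the conditional data law when $a_j=2+u$, and let $\mathcal L_u=d\mathsf P_u/d\mathsf P_0$. The affected link probabilities are
\[
p_{ij}(u)=\frac{o_i(2+u)}{1+o_i(2+u)},\qquad o_i=\frac dr\,a_i(1+\gamma\zeta_i\zeta_j)\in\Big[\frac d{2r},\frac{5d}r\Big].
\]
For large $r$ these are holomorphic on $|u|\le r^{1/4}$, where $|p_{ij}(u)-p_{ij}(0)|\le2o_i|u|$. In Design L, the mean $m_i(u)$ changes by at most $10|u|/r$ for $i\ne j$, and by at most $10|u|$ for $i=j$. In Design S the means do not change.

Thus $\mathcal L_u$ extends holomorphically to this disc. Computing the second moment of each Bernoulli and Gaussian factor gives
\[
\E_{\mathsf P_0}|\mathcal L_u|^2=\prod_{i\ne j}\Big(1+\frac{|p_{ij}(u)-p_{ij}(0)|^2}{p_{ij}(0)(1-p_{ij}(0))}\Big)\exp\Big(\sum_{i\in\Rs}|m_i(u)-m_i(0)|^2\Big)\le\eu^{C_0d|u|^2},
\]
for an absolute constant $C_0\ge1$.

Let $\rho=\sqrt{Q/(C_0d)}$, and suppose that $2\Delta\le\rho\le r^{1/4}$. By Cauchy's formula, the $k$-th Taylor coefficient of $\mathcal L_u$ has $L^2(\mathsf P_0)$ norm at most $\rho^{-k}\eu^{Q/2}$. The terms of order at most $Q$ cancel between the two mixtures. Their total variation distance is therefore at most
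\begin{equation}
\label{eq:onestep}
\eu^{Q/2}\sum_{k>Q}(\Delta/\rho)^k\le\Big(\frac{\eu\,C_0d\Delta^2}Q\Big)^{Q/2}.
\end{equation}

\emph{Choice of parameters.} Put $\ell=\log N$ and $b=\max(1,\ell/d)$. Let $Q$ be the smallest even integer that is at least $8\ell/\log(\eu b)$, and let
\[
\Delta^2=\frac{\min(1,\ell/d)}{\eu^2C_0}.
\]
Then $Q\to\infty$ uniformly, and $\rho\le\sqrt Q\le r^{1/4}$ for large $r$. Moreover,
\[
\frac{\eu\,C_0d\Delta^2}Q\le\frac{\log(\eu b)}{8\eu b}\le\min\Big\{\frac1{8\eu},\,(\eu b)^{-1/2}\Big\}.
\]
The first bound gives $2\Delta\le\rho$. The second shows that \eqref{eq:onestep} is at most $(\eu b)^{-Q/4}\le N^{-2}$. Summing over the $N$ nodes bounds the total variation by $1/N$.

Finally, $\Delta/Q$ has order $\log(\eu\ell/d)/\ell$ if $d\le\ell$, and order $(d\ell)^{-1/2}$ otherwise. In both cases this is $\epsilon(d,N)$. \qed

\end{document}
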